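# Moments of Causal Effects under Unmeasured Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

The moments of the individual causal effect $Y_1-Y_0$ measure how differently subjects respond to a treatment. Kawakami and Tian (2025) identified them under exogeneity and monotonicity, and bounded them under exogeneity alone. This paper replaces exogeneity by a bound on the strength of confounding. The central result is a rearrangement theorem: for every causal model with overlap, there is a monotone model with the same observed distribution and the same average effect, in which the latent propensity score and the causal effect are both smaller in convex order. We obtain the exact identified set of all moments under monotonicity. Without monotonicity, we obtain sharp lower bounds on all even moments and even central moments, and also sharp upper bounds when the odds of treatment are bounded. The lower bounds come with a necessary and sufficient optimality condition and, under a dispersion condition, a one-parameter formula.

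## 1 Introduction

The *moments of causal effects* $\mathbb E[(Y_1-Y_0)^m]$ describe features of a treatment that the average causal effect (ACE) misses. Heckman et al. (1997) studied the variance. Kawakami and Tian (2025) treated all orders: their Theorem 1 identifies the moments under exogeneity and monotonicity, and their Theorem 2 gives Fréchet bounds under exogeneity alone.

Later work has refined these results. Kawakami and Tian (2026) gave sharp bounds for even $m$, which are instances of the inequality of Cambanis et al. (1976). Hashimoto et al. (2026) derived bounds from marginal moments. These results need the distributions or moments of $Y_0$ and $Y_1$ to be known, which fails under unmeasured confounding. Kawakami and Tian (2025) left that case open. We therefore ask:

> (**Question 1**). "*Which moments are compatible with confounded data under monotonicity?*"

Sensitivity analysis limits the strength of confounding instead of excluding it (Rosenbaum, 2002; Tan, 2006; Masten and Poirier, 2018; Dorn and Guo, 2023). The closest work is Masten et al. (2025). They find the stochastically extreme distributions of $Y_0$ and $Y_1$, and deduce sharp bounds for parameters that are monotone in stochastic order. Even moments and the variance are not monotone in that order. We answer Question 1 by indexing all compatible monotone models by a single curve (Theorem 1).

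The harder question is the following:

> (**Question 2**). "*How much heterogeneity do the data force when both assumptions fail?*"

Under exogeneity, one couples $Y_0$ and $Y_1$ in increasing order. Under confounding, this sorting can turn mild confounding into a complete failure of overlap (Example 2). We show that a monotone model is nevertheless always least heterogeneous, provided the distributions of $Y_0$ and $Y_1$ are allowed to change (Theorem 2). This gives sharp bounds (Theorem 3), and Theorems 4 and 5 locate the extremal model. Without confounding, our results reduce to the identification theorem of Kawakami and Tian (2025) and the known sharp bounds for even $m$.

Theorem 2 has two relatives in economics. Its form resembles the comonotone improvement theorem of risk sharing (Landsberger and Meilijson, 1994), and we borrow the device of minimizing a strictly convex functional from Carlier et al. (2012). Also, for one fixed smooth objective with a smooth penalty on confounding, our problem is formally a matching problem that satisfies the sorting condition of Eeckhout and Kircher (2018). Theorem 2 improves all convex objectives and all convex penalties at once, for arbitrary outcome distributions. To our knowledge it is new.

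## 2 Notations and Backgrounds

The treatment $X$ is binary, with $p=\mathbb P(X=1)\in(0,1)$. The real outcome $Y$ may be discrete, continuous or mixed. We write $F_x$ and $Q_x$ for the distribution function and quantile function of $Y$ given $X=x$. The letter $V$ denotes a uniform variable on $(0,1)$.

**Convex order.** For integrable variables or their laws, $A\le_{cx}B$ means $\mathbb E\phi(A)\le\mathbb E\phi(B)$ for every convex $\phi$. We use the following standard facts (Shaked and Shanthikumar, 2007, Chapter 3).

- The order forces equal means, and it suffices to test Lipschitz convex $\phi$.
- If the two laws differ, the inequality is strict for strictly convex $\phi$ with $\mathbb E\phi(B)<\infty$.
- A law on a compact interval is dominated by the law on the two endpoints that has the same mean.

**Structural causal models.** We consider structural causal models (SCMs)
$$Y:=f_Y(X,U_Y),\qquad X:=f_X(U_X),$$
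where $U_X$ and $U_Y$ may be dependent. Put $Y_x=f_Y(x,U_Y)$ and
$$D=Y_1-Y_0,\qquad \mu^{(m)}=\mathbb E[D^m],\qquad \bar\mu^{(m)}=\mathbb E[(D-\mathbb ED)^m].$$
Earlier identification results rest on two assumptions.

**Assumption 1 (Exogeneity).** Each of $Y_0$ and $Y_1$ is independent of $X$.

**Assumption 2 (Monotonicity).** $Y_0$ and $Y_1$ are almost surely nondecreasing functions of one real random variable.

Assumption 2 is the comonotonicity form used by Kawakami and Tian (2026), and it follows from the monotonicity over $f_Y$ in their 2025 paper. It holds if and only if the support of $(Y_0,Y_1)$ has no two points with $y_0<y_0'$ and $y_1>y_1'$. The common variable can then be taken to be $Y_0+Y_1$ (see Dhaene et al., 2002). We call such an SCM *monotone*.

**Sensitivity models.** The *latent propensity score* is $\pi=\mathbb P(X=1\mid Y_0,Y_1)$, and *overlap* means $0<\pi<1$ almost surely. Fix a law $\nu$ with mean $p$, supported in $[\eta,1-\eta]$ for some $\eta>0$. We replace Assumption 1 by the following.

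**Assumption 3 (Bounded confounding).** $\pi\le_{cx}\nu$.

An SCM is *admissible* if it satisfies Assumption 3 and reproduces $\mathbb P(X,Y)$. The choice $\nu=\delta_p$ means no confounding.

The main example is the *joint sensitivity model* with parameter $\Lambda>1$ (Masten et al., 2025), which we call the *$\Lambda$-model*. It requires $\pi_-\le\pi\le\pi_+$, where
$$\pi_-=\frac{p}{p+\Lambda(1-p)},\qquad \pi_+=\frac{\Lambda p}{\Lambda p+1-p}.$$
This is Assumption 3 with $\nu=\omega_-\delta_{\pi_-}+\omega_+\delta_{\pi_+}$, where $\omega_+=1-\omega_-=(p-\pi_-)/(\pi_+-\pi_-)$.

## 3 Moments of Causal Effects without Exogeneity

This section addresses (**Question 1**).

### 3.1 Definition of propensity curves

**Definition 1 (Propensity curve).** A propensity curve is a measurable $e:(0,1)\to(0,1)$ with $\int_0^1e=p$. It defines two increasing homeomorphisms of $[0,1]$,
$$a_e(u)=\frac1p\int_0^ue,\qquad b_e(u)=\frac1{1-p}\int_0^u(1-e),$$
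and the functions
$$y_{1,e}=Q_1\circ a_e,\qquad y_{0,e}=Q_0\circ b_e,\qquad \Delta_e=y_{1,e}-y_{0,e}.$$
We set $\mathcal E=\{e:e(V)\le_{cx}\nu\}$ and
$$\sigma^{(m)}(e)=\int_0^1\Delta_e^m\,du,\qquad \bar\sigma^{(m)}(e)=\int_0^1\{\Delta_e-\sigma^{(1)}(e)\}^m\,du.$$

Here $e(u)$ is the probability that a subject of rank $u$ is treated, and $\Delta_e(u)$ is that subject's causal effect. Two examples in the $\Lambda$-model, both with $p=1/2$, accompany the results.

**Example 1.** (Continuous outcome) Let $F_0$ be uniform on $[0,1]$ and $F_1$ uniform on $[0,3]$. Then $\Delta_e'=8e-2$, so the spread of the effect depends on which ranks select into treatment.

**Example 2.** (Discrete outcome) Let $\Lambda=2$, so that $1/3\le\pi\le2/3$. Treated outcomes are $-2$ and $1$ with probabilities $1/3$ and $2/3$. Untreated outcomes are $0$ and $1$ with probabilities $2/3$ and $1/3$.

### 3.2 Identification of the moments of causal effects

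**Theorem 1 (Identified set under monotonicity).**

(A). In every monotone SCM with overlap, $(Y_0,Y_1,\pi)$ has the law of $(y_{0,e},y_{1,e},e)(V)$ for some propensity curve $e$. Hence $\mu^{(m)}=\sigma^{(m)}(e)$ and $\bar\mu^{(m)}=\bar\sigma^{(m)}(e)$ whenever $\mathbb E|D|^m<\infty$.

(B). Under Assumptions 2 and 3, the possible laws of $D$ are exactly the laws of $\Delta_e(V)$ with $e\in\mathcal E$. If $\mathbb E|Y|^m<\infty$, the identified set of $\mu^{(m)}$ is
$$\Big[\min_{e\in\mathcal E}\sigma^{(m)}(e),\ \max_{e\in\mathcal E}\sigma^{(m)}(e)\Big],$$
and the same holds for $\bar\mu^{(m)}$ with $\bar\sigma^{(m)}$.

Under Assumption 2, each event $\{Y_0\le y_0,Y_1\le y_1\}$ agrees almost surely with one of its two marginal events. Assumptions 1 and 2 together therefore give $e\equiv p$ and $\mu^{(m)}=\int_0^1(Q_1-Q_0)^m$. This is Theorem 1 of Kawakami and Tian (2025) in quantile form. Describing selection through outcome ranks is a familiar idea (Chernozhukov and Hansen, 2005; Masten and Poirier, 2018).

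**Remark.** Let $e^\uparrow$ be the quantile function of $\nu$, and let $e^\downarrow(u)=e^\uparrow(1-u)$. Every $e\in\mathcal E$ satisfies $\int_0^ue^\uparrow\le\int_0^ue\le\int_0^ue^\downarrow$, so
$$\Delta_{e^\uparrow}\le\Delta_e\le\Delta_{e^\downarrow}.\tag{1}$$
For odd $m$, the interval for $\mu^{(m)}$ is thus $[\sigma^{(m)}(e^\uparrow),\sigma^{(m)}(e^\downarrow)]$. In the $\Lambda$-model, these two curves produce the extreme marginals of Masten et al. (2025). Even moments need other curves in general.

## 4 Moments of Causal Effects without Exogeneity or Monotonicity

This section addresses (**Question 2**).

### 4.1 Reduction to monotone models

We first show that the classical rearrangement fails.

**Example 2 (continued).** Let $(Y_0,Y_1,\pi)$ equal $(1,-2,\frac23)$, $(1,1,\frac23)$, $(0,1,\frac13)$ with probabilities $\frac14,\frac14,\frac12$. This model is admissible. Sorting its marginals gives the types $(0,-2)$, $(0,1)$, $(1,1)$ with probabilities $\frac14,\frac14,\frac12$, and $\mu^{(2)}=5/4$. To reproduce the data, the sorted model must give type $(0,1)$ propensity $0$.

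The remedy is to exchange only the *treated* parts of two discordant groups, and to take the groups in suitable proportions. Write $z=(y_0,y_1,t)$ for a type with potential outcomes $y_0,y_1$ and treatment probability $t\in(0,1)$.

**Lemma 1 (Exchange).** Let $z_1=(y_0,y_1+B,t_1)$ and $z_2=(y_0+A,y_1,t_2)$ with $A,B>0$. Define $w_1,w_2>0$ by $w_1+w_2=1$ and
$$w_1\{t_1A+(1-t_1)B\}=w_2\{t_2A+(1-t_2)B\}.\tag{2}$$
Put
$$w_3=w_1(1-t_1)+w_2t_2,\qquad z_3=(y_0,\ y_1,\ w_2t_2/w_3),$$
$$w_4=w_1t_1+w_2(1-t_2),\qquad z_4=(y_0+A,\ y_1+B,\ w_1t_1/w_4).$$
Then the populations $w_1\delta_{z_1}+w_2\delta_{z_2}$ and $w_3\delta_{z_3}+w_4\delta_{z_4}$ generate the same law of $(X,Y)$. In the second, the treatment probability and the causal effect are both smaller in convex order. The two laws of the effect differ.

This leads to the main theorem.

**Theorem 2 (Rearrangement under confounding).** For every SCM with overlap and $\mathbb E|D|<\infty$, there is a monotone SCM with the same $\mathbb P(X,Y)$ whose latent propensity score $\pi^*$ and causal effect $D^*$ satisfy
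$$\pi^*\le_{cx}\pi\qquad\text{and}\qquad D^*\le_{cx}D.$$
In particular, the ACE is unchanged. If the original SCM is not monotone, the new one can be chosen so that $D^*$ and $D$ have different laws.

Theorem 2 does not involve $\nu$. It applies to every restriction that is preserved when $\pi$ decreases in convex order. Examples are Rosenbaum's bound on the odds ratio between two subjects, a bound on $\mathrm{Var}(\pi)$, and a bound on the mutual information between $X$ and $(Y_0,Y_1)$.

### 4.2 Bounding the moments of causal effects

In the $\Lambda$-model, each $e\in\mathcal E$ defines two probability densities on $(0,1)$:
$$\rho_e^+=\frac{e-\pi_-}{p-\pi_-},\qquad \rho_e^-=\frac{\pi_+-e}{\pi_+-p}.$$
Let $q^\pm_{x,e}$ be the quantile function of $y_{x,e}(W)$ when $W$ has density $\rho_e^\pm$.

**Theorem 3 (Sharp bounds without monotonicity).** Let $m$ be even and $\mathbb E|Y|^m<\infty$. Under Assumption 3 alone, the identified sets of $\mu^{(m)}$ and $\bar\mu^{(m)}$ are compact intervals.

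(A). Their lower endpoints are
$$\min_{e\in\mathcal E}\sigma^{(m)}(e)\qquad\text{and}\qquad\min_{e\in\mathcal E}\bar\sigma^{(m)}(e).$$
Only monotone SCMs attain them.

(B). In the $\Lambda$-model, their upper endpoints are
$$\max_{e,\tilde e\in\mathcal E}\ \sum_{s\in\{-,+\}}\omega_s\int_0^1\big\{q^s_{1,e}(u)-q^s_{0,\tilde e}(1-u)-c\big\}^m du,\tag{3}$$
with $c=0$ for $\mu^{(m)}$ and $c=\int_0^1(y_{1,e}-y_{0,\tilde e})$ for $\bar\mu^{(m)}$.

Thus, at every level of confounding, a lower bound on the variance computed under monotonicity stays valid and sharp when monotonicity is false.

**Example 2 (continued).** A monotone model omits type $(0,1)$ or type $(1,-2)$. If it omits $(0,1)$, then type $(0,-2)$ has probability at least $1/2$, so $\mu^{(2)}\ge2$.

Otherwise, let $r\ge1/4$ and $s$ be the probabilities of $(0,-2)$ and $(1,1)$. Type $(0,1)$ has treated mass $\frac12-s$ and untreated mass $\frac12-r$, so $\pi\ge\frac13$ forces $s\le\frac14+\frac r2$. Hence
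$$\mu^{(2)}=1+3r-s\ge 11/8,$$
and the admissible choice $r=\frac14$, $s=\frac38$ gives equality. By Theorem 3, the sharp lower bound is $11/8$. Applying the sharp exogenous bound to every admissible pair of marginals gives at most $5/4$.

The upper bound has a different form because Theorem 2 has no mirror image.

**Example 3.** (Countermonotone models need not be extremal) Let $p=1/2$ and $\Lambda=2$, with $F_0$ uniform on $\{0,1\}$ and $F_1$ uniform on $\{2,3\}$. The monotone model with types $(0,2,\frac23)$, $(0,3,\frac12)$, $(1,3,\frac13)$ and probabilities $\frac38,\frac14,\frac38$ has $\mu^{(2)}=21/4$.

A countermonotone model omits $(1,3)$ or, symmetrically, $(0,2)$. In the first case, let $r>0$ be the probability of $(1,2)$. Type $(0,2)$ then has probability at least $\frac32(\frac12-r)$, which gives $\mu^{(2)}\le21/4-r/2$.

### 4.3 Characterization of the extremal model

For a function $\phi$, put $J(e)=\int_0^1\phi(\Delta_e)$. This functional need not be convex in $e$, even for convex $\phi$. Its first-order condition is nevertheless sufficient.

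**Theorem 4 (Optimality condition).** Suppose each $F_x$ is supported on a compact interval and has a density bounded away from zero there. Let $\phi$ be convex and continuously differentiable, and define
$$\lambda_e(u)=\int_0^u\phi'(\Delta_e)\Big\{\frac{Q_1'(a_e)}{p}+\frac{Q_0'(b_e)}{1-p}\Big\}dv.$$
For $e\in\mathcal E$, the following are equivalent.

1. $J(e)$ is the minimum of $\mathbb E\phi(D)$ over all admissible SCMs.
2. $e$ is a local minimizer of $J$ on $\mathcal E$ in the supremum norm.
3. $\int_0^1e\lambda_e\ge\int_0^1\tilde e\lambda_e$ for all $\tilde e\in\mathcal E$.

If $\phi$ is strictly convex, exactly one curve has these properties, up to null sets.

In the $\Lambda$-model, the Neyman–Pearson lemma turns condition 3 into a threshold rule. For some constant $c$, the curve equals $\pi_+$ almost everywhere on $\{\lambda_e>c\}$ and $\pi_-$ almost everywhere on $\{\lambda_e<c\}$.

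When one arm is sufficiently more dispersed than the other, the extremal curves are explicit. For $0\le t\le\omega_+$, let $e^t$ equal $\pi_-$ on $[t,t+\omega_-]$ and $\pi_+$ elsewhere. For $0\le t\le\omega_-$, let $\check e^t$ equal $\pi_+$ on $[t,t+\omega_+]$ and $\pi_-$ elsewhere.

**Theorem 5 (One-parameter formula).** Consider the $\Lambda$-model with $m$ even and $\mathbb E|Y|^m<\infty$. Suppose that $\Delta_e$ is nondecreasing for every $e\in\mathcal E$.

(A). Every admissible SCM satisfies $\Delta_{e^t}(V)\le_{cx}D$ for some $t$. With or without Assumption 2, the sharp lower bounds on $\mu^{(m)}$ and $\bar\mu^{(m)}$ are
$$\min_{t}\sigma^{(m)}(e^t)\qquad\text{and}\qquad\min_{t}\bar\sigma^{(m)}(e^t).$$

(B). Under Assumption 2, the sharp upper bounds are $\max_t\sigma^{(m)}(\check e^t)$ and $\max_t\bar\sigma^{(m)}(\check e^t)$.

(C). The hypothesis on $\Delta_e$ holds if $F_0$ and $F_1$ belong to one location–scale family with a log-concave density, and their scales satisfy $s_1\ge\Lambda^2s_0$.

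Part (C) includes Gaussian, logistic, Laplace and exponential outcomes. The case $s_0\ge\Lambda^2s_1$ follows by exchanging the treatment labels.

## 5 Computation and Numerical Illustration

**Computation.** In the $\Lambda$-model, the extrema of $J$ can be approximated for arbitrary bounded outcomes. Call $e$ a *$K$-step curve* if it consists of $K$ intervals of length $\omega_+/K$ with value $\pi_+$ and $K$ intervals of length $\omega_-/K$ with value $\pi_-$, in any order.

These curves correspond to increasing lattice paths from $(0,0)$ to $(K,K)$. The integral of $\phi(\Delta_e)$ over one interval depends only on the corresponding lattice edge. Dynamic programming therefore finds the smallest and largest $J$ from $O(K^2)$ one-dimensional integrals.

**Proposition 1 (Approximation error).** Let $Y\in[0,1]$, and let $\phi$ be $L$-Lipschitz on $[-1,1]$.

(A). In the $\Lambda$-model, restricting to $K$-step curves changes $\min J$ and $\max J$ by at most $2L/(\eta K)$.

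(B). Replacing $F_0,F_1$ by distributions $\hat F_0,\hat F_1$ on $[0,1]$ changes them by at most $(L/\eta)\sum_x\int_0^1|\hat F_x-F_x|$.

For the lower bound on the variance, take $\phi(d)=(d-c)^2$ and also minimize over $c$.

**Estimation.** Suppose $p$ is known and arm $x$ has $N_x$ independent observations. Empirical distribution functions satisfy $\mathbb E|\hat F_x(y)-F_x(y)|\le\frac12N_x^{-1/2}$. By (B), the plug-in extrema have expected absolute error at most $\frac{L}{2\eta}(N_0^{-1/2}+N_1^{-1/2})$.

**Results for Example 1.** Let $\Lambda\le3$ and $\varepsilon=(\Lambda-1)/(\Lambda+1)$. Then $\Delta_e'\ge2-4\varepsilon\ge0$, so Theorem 5 applies. We have $\Delta_{e^t}(u)=2u+4\varepsilon g_t(u)$, where $g_t$ has slope $-1$ on $[t,t+\frac12]$ and slope $1$ elsewhere. Direct integration gives
$$\mathrm{Var}\,g_t(V)=\frac1{48},\qquad \mathrm{Cov}(V,g_t(V))=\frac1{12}-\int_t^{t+1/2}u(1-u)\,du\ge-\frac1{32},$$
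with equality at $t=1/4$. The curve $\check e^t$ replaces $g_t$ by $-g_t$. The sharp bounds on $\mathrm{Var}(D)$ are therefore $\frac13\mp\frac\varepsilon2+\frac{\varepsilon^2}3$.

| $\Lambda$ | Lower bound, with or without monotonicity | Upper bound under monotonicity |
|---|---|---|
| 1 (no confounding) | $1/3$ | $1/3$ |
| 2 | $11/54$ | $29/54$ |
| 3 | $1/6$ | $2/3$ |

## 6 Conclusion

We have extended the identification theorem for moments of causal effects, and the sharp bounds on even moments, to data with bounded unmeasured confounding. The extension rests on the fact that a monotone model can always match the data with no more confounding and no more heterogeneity.

The results have three limits. We give no formula for odd moments without monotonicity. The upper bound (3) is proved only for the $\Lambda$-model and remains a maximization over two curves. Finally, Lemma 1 uses a binary treatment, so sharp bounds on product moments under confounding need a further idea.

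## Appendix A: Proofs

A *configuration* is a law $\gamma$ of $(Y_0,Y_1,T)$ on $\mathbb R^2\times(0,1)$ such that, for all bounded continuous $g$,
$$\mathbb E_\gamma[Tg(Y_1)]=p\int g\,dF_1,\qquad \mathbb E_\gamma[(1-T)g(Y_0)]=(1-p)\int g\,dF_0.\tag{4}$$
These identities then hold for all bounded measurable $g$. A *rank* of a real variable $S$ is a uniform variable $V$ with $S=q_S(V)$ almost surely, where $q_S$ is the quantile function of $S$. One can always be constructed from $S$ and an independent uniform variable.

**Lemma 2.**

(A). Every SCM with overlap that reproduces $\mathbb P(X,Y)$ gives a configuration with $T=\pi$. Conversely, every configuration gives such an SCM, with the same law of $(Y_0,Y_1)$ and with $\pi\le_{cx}T$.

(B). In a configuration, let $V$ be a rank of $Y_x$ and let $e(V)=\mathbb E[T\mid V]$. Then $Y_x=y_{x,e}(V)$ almost surely.

*Proof.* (A). The first claim follows by conditioning on $(Y_0,Y_1)$. For the converse, take $U_Y=(Y_0,Y_1)$, and let $X=U_X$ be Bernoulli$(T)$ given $(Y_0,Y_1,T)$. By (4), this SCM reproduces the data. Its latent propensity score is $\mathbb E[T\mid Y_0,Y_1]$, which lies in $(0,1)$ and is dominated by $T$ by Jensen's inequality.

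(B). Take $x=1$, and let $q$ be the quantile function of $Y_1$. By (4) and a change of variables,
$$\int g\,dF_1=\frac1p\int_0^1 e\,g(q)=\int_0^1g(q\circ a_e^{-1}).$$
The function $q\circ a_e^{-1}$ is nondecreasing and left-continuous, so it equals $Q_1$. The case $x=0$ uses $1-e$ and $b_e$. ∎

### Proof of Theorem 1

(A). Construct a rank $V$ of $S=Y_0+Y_1$ with independent randomization. It is a rank of both $Y_0$ and $Y_1$. Since $\pi$ is a function of $(Y_0,Y_1)$, it has the form $e(V)$. Now apply Lemma 2(B) with $T=\pi$.

(B). By (A), an admissible monotone SCM has $e\in\mathcal E$. Conversely, for $e\in\mathcal E$, a change of variables shows that the law of $(y_{0,e},y_{1,e},e)(V)$ satisfies (4). Lemma 2(A) then gives an admissible monotone SCM.

The set $\mathcal E$ is bounded, closed and convex in $L^2(0,1)$. It is therefore connected, and it is compact and metrizable in the weak topology. If $e_n\to e$ weakly, then $a_{e_n}\to a_e$ and $b_{e_n}\to b_e$ pointwise, so $\Delta_{e_n}\to\Delta_e$ almost everywhere. Both $a_{e_n}(u)$ and $b_{e_n}(u)$ lie in $[\eta u,1-\eta(1-u)]$. Hence
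$$|\Delta_{e_n}(u)|\le\sum_x\{|Q_x(\eta u)|+|Q_x(1-\eta(1-u))|\},$$
and the right side is in $L^m$. By dominated convergence, $\sigma^{(m)}$ and $\bar\sigma^{(m)}$ are weakly continuous. Their ranges are thus compact intervals. ∎

### Proof of Lemma 1

For $i=1,2$, put $k_i=w_it_i$ and $r_i=w_i(1-t_i)$. Both populations have treated masses $k_1$ at $y_1+B$ and $k_2$ at $y_1$. Both have untreated masses $r_1$ at $y_0$ and $r_2$ at $y_0+A$. So their observed laws agree.

Equation (2) reads $(k_1-k_2)A=(r_2-r_1)B$. Hence either $k_1\ge k_2$ and $r_1\le r_2$, or both inequalities are reversed. In either case, the new treatment odds $k_2/r_1$ and $k_1/r_2$ lie between the old odds $k_1/r_1$ and $k_2/r_2$. The mean treatment probability is $k_1+k_2$ in both populations. This gives the first convex ordering.

After subtracting $y_1-y_0-A$, the effects of $z_1,z_2,z_3,z_4$ are $A+B,\ 0,\ A,\ B$. The new effects lie strictly between the old ones. By (2),
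$$w_3A+w_4B=(r_1A+k_1B)+(k_2A+r_2B)=(r_1A+k_1B)+(k_1A+r_1B)=w_1(A+B).$$
The means agree, which gives the second ordering. ∎

### Proof of Theorem 2

Let $\mathcal K$ be the set of configurations under which $T\le_{cx}\pi$ and $Y_1-Y_0\le_{cx}D$. Here $\pi$ and $D$ refer to the given SCM, whose own configuration lies in $\mathcal K$.

*Step 1: compactness.* For $\gamma\in\mathcal K$ and $\delta>0$,
$$\gamma(T\le\delta)\le\delta^{-1}\mathbb E(2\delta-\pi)_+\le2\,\mathbb P(\pi<2\delta),$$
$$\gamma(|Y_1|>M,\ T>\delta)\le\delta^{-1}\mathbb P(|Y|>M).$$
The same bounds hold for $1-T$, $1-\pi$ and $Y_0$. By overlap, $\mathcal K$ is tight on $\mathbb R^2\times(0,1)$.

Also, $\mathbb E_\gamma(|Y_1-Y_0|-M)_+\le\mathbb E(|D|-M)_+$, so the effect is uniformly integrable over $\mathcal K$. Expectations of Lipschitz functions of the effect therefore pass to weak limits, as do (4) and the constraint on $T$. Thus $\mathcal K$ is weakly compact, and
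$$\Phi(\gamma)=\mathbb E_\gamma\sqrt{1+(Y_1-Y_0)^2}$$
attains its minimum on $\mathcal K$.

*Step 2: every minimizer is monotone.* Let $\mathcal S$ be the open set of pairs of types $(z_1,z_2)$ in which $z_1$ has strictly smaller $y_0$ and strictly larger $y_1$. Suppose $\gamma\in\mathcal K$ violates Assumption 2. Then $(\gamma\otimes\gamma)(\mathcal S)>0$. The quantities in Lemma 1 are continuous on $\mathcal S$, so we may define
$$\tilde\gamma=\gamma+\frac12\int_{\mathcal S}\big(w_3\delta_{z_3}+w_4\delta_{z_4}-w_1\delta_{z_1}-w_2\delta_{z_2}\big)\,\gamma(dz_1)\gamma(dz_2).$$
Since $w_1,w_2\le1$, the subtracted measure is at most $\gamma$. The added measure has the same mass, so $\tilde\gamma$ is a probability law.

By Lemma 1, $\tilde\gamma$ satisfies (4), and no expectation of a Lipschitz convex function of $T$ or of the effect has increased. Hence $\tilde\gamma\in\mathcal K$. The function $\sqrt{1+d^2}$ is strictly convex, so every pair in $\mathcal S$ contributes a strictly negative change to $\Phi$. Thus $\Phi(\tilde\gamma)<\Phi(\gamma)$, and $\gamma$ is not a minimizer.

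*Step 3: conclusion.* Applying Lemma 2(A) to a minimizer gives the required monotone SCM. If the original SCM is not monotone, Step 2 shows that its value of $\Phi$ exceeds the minimum. The laws of $D$ and $D^*$ then differ. ∎

### Proof of Theorem 3

By Lemma 2(A), the admissible laws of $(Y_0,Y_1)$ are those of the configurations with $T\le_{cx}\nu$. These configurations form a convex, weakly closed set. In each of them, (4) shows that the law of $Y_x$ has density at most $1/\eta$ with respect to $F_x$. So the set is compact, and $|Y_1-Y_0|^m$ is uniformly integrable over it. Both moments are then continuous, and their ranges are compact intervals.

(A). Given an admissible SCM, Theorem 2 provides a monotone SCM with $\pi^*\le_{cx}\pi\le_{cx}\nu$, which is therefore admissible. Its ACE is the same, and $d^m$ and $(d-\mathbb ED)^m$ are strictly convex in $d$. So both moments are no larger, and they are strictly smaller if the original SCM is not monotone. Theorem 1(B) completes the proof.

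(B). Take a configuration with $T\in[\pi_-,\pi_+]$. Replace $T$ by $\pi_+$ with conditional probability $(T-\pi_-)/(\pi_+-\pi_-)$, and by $\pi_-$ otherwise. This preserves (4) and the law of $(Y_0,Y_1)$. Now $\mathbb P(T=\pi_\pm)=\omega_\pm$.

Let $V_x$ be a rank of $Y_x$, and set $e(V_1)=\mathbb E[T\mid V_1]$ and $\tilde e(V_0)=\mathbb E[T\mid V_0]$. Both curves lie in $\mathcal E$. Lemma 2(B) gives $Y_1=y_{1,e}(V_1)$ and $Y_0=y_{0,\tilde e}(V_0)$, so the ACE is $\int(y_{1,e}-y_{0,\tilde e})$. By Bayes' rule, given $T=\pi_s$, the ranks have densities $\rho_e^s$ and $\rho_{\tilde e}^s$. The conditional quantile functions of $Y_1$ and $Y_0$ are thus $q^s_{1,e}$ and $q^s_{0,\tilde e}$.

For variables with quantile functions $q_1,q_0\in L^m$ and even $m$, Cambanis et al. (1976) give
$$\mathbb E(Y_1-Y_0-c)^m\le\int_0^1\{q_1(u)-q_0(1-u)-c\}^m du.$$
Applying this given $T=\pi_-$ and given $T=\pi_+$ proves that (3) is an upper bound.

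Conversely, fix $e,\tilde e\in\mathcal E$. With probability $\omega_s$, set
$$(Y_0,Y_1,T)=\big(q^s_{0,\tilde e}(1-V),\ q^s_{1,e}(V),\ \pi_s\big).$$
We have $\sum_s\omega_s\rho_e^s=1$ and $\sum_s\omega_s\pi_s\rho_e^s=e$, and likewise for $\tilde e$. So this law satisfies (4) and has the ACE stated above. It attains the expression in (3) at $(e,\tilde e)$. ∎

### Proof of Theorem 4

The hypotheses make $Q_0,Q_1$ Lipschitz and strictly increasing. Condition 1 implies condition 2 by Theorem 1(B).

*Condition 2 implies condition 3.* For $\tilde e\in\mathcal E$, put $h(u)=\int_0^u(\tilde e-e)$. Replacing $e$ by $e+\theta(\tilde e-e)$ changes $a_e$ by $\theta h/p$ and $b_e$ by $-\theta h/(1-p)$. Since $a_e,b_e$ are bi-Lipschitz, $Q_1'(a_e)$ and $Q_0'(b_e)$ exist almost everywhere. By dominated convergence and $h(0)=h(1)=0$, the right derivative of $J$ at $\theta=0$ is
$$\int\lambda_e'h=-\int\lambda_e(\tilde e-e).$$
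It is nonnegative at a local minimizer.

*Condition 3 implies condition 1.* We construct a dual certificate, in the manner of stability proofs for assortative matching (Legros and Newman, 2007). We drop the subscript $e$.

*Step 1: a convex penalty.* Let $R$ and $r$ be the distribution function and quantile function of $\lambda(V)$. Extend $e^\uparrow$ by $e^\uparrow(0)=\eta$ and $e^\uparrow(1)=1-\eta$, and set
$$\Psi(z)=\int_0^ze^\uparrow(R(w))\,dw,\qquad \psi(t)=\sup_z\{tz-\Psi(z)\}.$$
The function $\Psi$ is convex, has slopes in $[\eta,1-\eta]$, and satisfies $e^\uparrow(u)\in\partial\Psi(r(u))$. Since $\lambda$ is bounded, $\psi$ is convex and Lipschitz on $[\eta,1-\eta]$.

The curve $\tilde e(u)=\mathbb E[e^\uparrow(V)\mid r(V)=\lambda(u)]$ lies in $\mathcal E$. Condition 3, the relation $e(V)\le_{cx}\nu$ and Fenchel's inequality give, in turn,
$$\int e\lambda\ \ge\ \int e^\uparrow r=\int\Psi(\lambda)+\int\psi\,d\nu\ \ge\ \int\Psi(\lambda)+\int\psi(e)\ \ge\ \int e\lambda.$$
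Equality holds throughout. Therefore
$$e\in\partial\Psi(\lambda)\ \text{ a.e.},\qquad \int\psi(e)=\int\psi\,d\nu.\tag{5}$$

*Step 2: potentials.* Define Lipschitz functions $\alpha,\beta$ by $\alpha(0)=\beta(0)=\phi(\Delta(0))$ and
$$\alpha'=\frac{\phi'(\Delta)y_1'}{e},\qquad \beta'=-\frac{\phi'(\Delta)y_0'}{1-e}.$$
Then $\alpha-\beta=\lambda$. Put $H(\alpha,\beta)=\beta+\Psi(\alpha-\beta)$, which is strictly increasing in $\beta$.

We use the following chain rule. If $\ell$ is Lipschitz, then at almost every $s$ we have $(\Psi\circ\ell)'(s)=t\ell'(s)$ for every $t\in\partial\Psi(\ell(s))$. This holds because $\Psi\circ\ell-t\ell$ is minimal at $s$. With (5), it shows that $H(\alpha,\beta)$ and $\phi(\Delta)$ have the same derivative almost everywhere. They agree at $0$, so
$$H(\alpha(s),\beta(s))=\phi(\Delta(s))\quad\text{for all }s.\tag{6}$$

*Step 3: a global inequality.* Fix $u$, and put
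$$d=y_1(s)-y_0(u),\qquad G(s)=\phi(d)-H(\alpha(s),\beta(u)).$$
We claim that $G\ge0$. The function $G$ is Lipschitz and $G(u)=0$. For almost every $s$ and every $t\in\partial\Psi(\alpha(s)-\beta(u))$,
$$G'(s)=y_1'(s)\Big\{\phi'(d)-\frac t{e(s)}\phi'(\Delta(s))\Big\}.$$
By (5) and the monotonicity of $\partial\Psi$, we may take $t\le e(s)$ if $\beta(u)\ge\beta(s)$, and $t\ge e(s)$ if $\beta(u)\le\beta(s)$.

Suppose $s>u$ and $G(s)<0$. Then $d\ge\Delta(v)$ for all $v\in[u,s]$. There are three cases.

- If $\phi'(\Delta(s))\ge0$, then $\phi(d)\ge\phi(\Delta(s))$. By (6), $G(s)<0$ forces $\beta(u)>\beta(s)$. Taking $t\le e(s)$ gives $G'(s)\ge0$.
- If $\phi'(d)\le0$, then $\beta'\ge0$ on $[u,s]$, so $\beta(u)\le\beta(s)$. Taking $t\ge e(s)$ gives $G'(s)\ge0$.
- Otherwise $\phi'(\Delta(s))<0<\phi'(d)$, and $G'(s)\ge0$ for any $t$.

Suppose instead $s<u$ and $G(s)<0$. Then $d\le\Delta(v)$ for all $v\in[s,u]$.

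- If $\phi'(\Delta(s))\le0$, then again $\phi(d)\ge\phi(\Delta(s))$ and $\beta(u)>\beta(s)$. Taking $t\le e(s)$ gives $G'(s)\le0$.
- If $\phi'(d)\ge0$, then $\beta'\le0$ on $[s,u]$, so $\beta(u)\le\beta(s)$. Taking $t\ge e(s)$ gives $G'(s)\le0$.
- Otherwise $\phi'(d)<0<\phi'(\Delta(s))$, and $G'(s)\le0$ for any $t$.

So the Lipschitz function $\max(-G,0)$ vanishes at $u$ and does not increase as $s$ moves away from $u$. This proves the claim.

*Step 4: integration.* Take any admissible SCM. By overlap, $Y_x$ lies almost surely in the support of $F_x$, which is the range of $y_x$. Step 3 and Fenchel's inequality give
$$\phi(D)\ge\pi\,\alpha(y_1^{-1}(Y_1))+(1-\pi)\,\beta(y_0^{-1}(Y_0))-\psi(\pi).$$
Take expectations, and use (4), Assumption 3, (5) and (6):
$$\mathbb E\phi(D)\ge\int\{e\alpha+(1-e)\beta\}-\int\psi\,d\nu=\int\{\beta+\Psi(\lambda)\}=J(e).$$

*Existence and uniqueness.* A minimizer of $J$ exists by the compactness argument in the proof of Theorem 1. Let $\phi$ be strictly convex, and take two minimizers. The equal mixture of their configurations is also optimal, so it is monotone by the last statement of Theorem 2.

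Each of the two supports of $(Y_0,Y_1)$ is the graph of an increasing homeomorphism between the same two intervals. If the graphs differed, their union would contain a discordant pair. Hence they coincide. The graph determines the curve through
$$u=pF_1(y_1)+(1-p)F_0(y_0),\qquad \int_0^ue=pF_1(y_1).\qquad∎$$

### Proof of Theorem 5

We use a version of the cut criterion of Karlin and Novikoff (1963). Let $f,g\in L^1(0,1)$ have equal integrals. Suppose that $f$ is nondecreasing, that $f\ge g$ on $(0,s)$, and that $f\le g$ on $(s,1)$. Then $f(V)\le_{cx}g(V)$.

To see this, let $\phi$ be Lipschitz and convex, with right derivative $\phi'_+$. Choose $\kappa$ with $\phi_+'(f)\le\kappa$ on $(0,s)$ and $\phi_+'(f)\ge\kappa$ on $(s,1)$. Then
$$\int\{\phi(g)-\phi(f)\}\ge\int\{\phi'_+(f)-\kappa\}(g-f)\ge0.$$

(A). By Theorems 2 and 1, $\Delta_e(V)\le_{cx}D$ for some $e\in\mathcal E$. The family $e^t$ runs continuously in $L^2$ from $e^\uparrow$ to $e^\downarrow$. By (1) and the intermediate value theorem, some $t$ has $\int\Delta_{e^t}=\int\Delta_e$.

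The function $h(u)=\int_0^u(e^t-e)$ vanishes at $0$ and $1$. It is nondecreasing before the interval $[t,t+\omega_-]$, nonincreasing on it, and nondecreasing after it. So $h$ is nonnegative up to some point and nonpositive afterwards. The same is true of $\Delta_{e^t}-\Delta_e$, because $\Delta_e(u)$ is nondecreasing in $\int_0^ue$.

The cut criterion gives $\Delta_{e^t}(V)\le_{cx}\Delta_e(V)$. Each $e^t$ lies in $\mathcal E$, so the resulting bounds are attained.

(B). Given $e\in\mathcal E$, choose $t$ in the same way so that $\int\Delta_{\check e^t}=\int\Delta_e$. Now $\int_0^u(e-\check e^t)$ is first nonnegative and then nonpositive. The cut criterion gives $\Delta_e(V)\le_{cx}\Delta_{\check e^t}(V)$, and Theorem 1(B) completes the proof.

(C). Let $f$ be the standard density of the family, let $F$ be its distribution function, and put $I=f\circ F^{-1}$. Then $Q_x'=s_x/I$. The function $I$ is positive and concave on $(0,1)$, since $I'=(\log f)'\circ F^{-1}$ almost everywhere. Consequently,
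$$I(a)\le\max\Big\{\frac ab,\frac{1-a}{1-b}\Big\}I(b)\qquad\text{for }a,b\in(0,1).$$
For $e\in\mathcal E$, we have $\Lambda^{-1}\le a_e'/b_e'\le\Lambda$. Integration gives $a_e\le\Lambda b_e$ and $1-a_e\le\Lambda(1-b_e)$, so $I(a_e)\le\Lambda I(b_e)$. The function $\Delta_e$ is locally Lipschitz, and almost everywhere
$$\Delta_e'=\frac{s_1a_e'}{I(a_e)}-\frac{s_0b_e'}{I(b_e)}\ge\frac{b_e'}{I(b_e)}\Big(\frac{s_1}{\Lambda^2}-s_0\Big)\ge0.\qquad∎$$

### Proof of Proposition 1

The functions $y_{1,e}$ and $y_{0,e}$ are the quantile functions of $a_e^{-1}\circ F_1$ and $b_e^{-1}\circ F_0$. The maps $a_e^{-1}$ and $b_e^{-1}$ have Lipschitz constants at most $p/\eta$ and $(1-p)/\eta$. The $L^1$ distance between two quantile functions equals that between their distribution functions. This bounds the change in $J(e)$ uniformly over $e$ and proves (B).

The same facts show that
$$\sup_u\Big|\int_0^u(e-\tilde e)\Big|\le\delta\quad\text{implies}\quad|J(e)-J(\tilde e)|\le2L\delta/\eta.$$
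For (A), it remains to approximate each $e\in\mathcal E$ by a $K$-step curve with $\delta=1/K$. Put $i(u)=K\int_0^u\rho_e^+$ and $j(u)=K\int_0^u\rho_e^-$. Then
$$u=\frac{i\omega_++j\omega_-}K,\qquad \int_0^ue=\frac{i\omega_+\pi_++j\omega_-\pi_-}K.$$
The points $(\lfloor i(u)\rfloor,\lfloor j(u)\rfloor)$ form a chain from $(0,0)$ to $(K,K)$. Let $\tilde e$ be the $K$-step curve of a lattice path through this chain. It reaches the point associated with $u$ at a time $u_0\in[u-1/K,u]$. Both $\int_0^ue$ and $\int_0^u\tilde e$ exceed $\int_0^{u_0}\tilde e$ by an amount in $[0,1/K]$. They therefore differ by at most $1/K$. ∎
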